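# Random-Reuse: Nearly Tight Bounds on Feature Reuse for Graph Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled graph neural networks propagate every feature column by Personalized PageRank. SCARA proposed to propagate a few base features first and to reuse their embeddings for the rest. We determine how much this can save in the worst case. In our model, $k$ base embeddings are cached for free at polynomial precision. Each further feature is then propagated separately, to entrywise error $\lambda$, by probing unordered adjacency lists.

On undirected graphs we give upper and lower bounds that match up to polylogarithmic factors, for every convolution coefficient $r$. For the standard choice $r=1/2$ and $n\ge\lambda^{-2}$ nodes, the cost stays at about $1/\lambda$ probes until $k\approx\lambda^{-1/2}$. It then falls as $(k\lambda)^{-2}$ and drops to zero at $k\approx\lambda^{-2/3}$. Random bases, chosen without seeing the features, attain these bounds. On directed graphs with $m$ edges and small $\lambda$, we show that $\Omega(\min\{m,\lambda^{-2}\})$ probes remain necessary until $k=\Omega(n/\log n)$. Consequently, no such scheme that scans its bases for each feature beats the best reuse-free worst-case running time by more than a polylogarithmic factor.

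## 1 Introduction

Many scalable graph neural networks (GNNs) propagate the node features once and then train an ordinary network on the result. For a graph with $n$ nodes and $m$ edges, SCARA [1] gives a bound of $\tilde O(\sqrt m/\lambda)$ per feature for this step. It has two components. Feature-Push combines forward push with random walks. Feature-Reuse caches the embeddings of $n_B$ base features, writes each other feature as a combination of them plus a residue, and propagates only the residue.

Feature-Reuse helps when features are close in $L_1$ distance, but it leaves the worst-case bound unchanged. We ask whether better bases, or a better use of their embeddings, can help on all features.

**Existing Bounds Leave Reuse Open.** Recent lower bounds for Personalized PageRank (PPR) assume that nothing about the graph is known in advance [6–8]. Classical space lower bounds assume that the graph is unavailable at query time [10, 11]. A reuse scheme has both a cache and the graph. One cached embedding already holds $n$ numbers, which can far exceed the probe bound to be proved.

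**Our Contributions.** We work in the model of Definition 1, with constant teleport probability. Table 1 summarizes the results.

- We present Random-Reuse for undirected graphs. It uses the embeddings of random bases to correct the sampling error of any other feature (Theorem 1).
- We prove that its trade-off between bases and probes is optimal up to polylogarithmic factors, for all $r\in[0,1]$, $2n\le m\le n^2$ and $\lambda\ge n^{-3}$. The lower bound allows adaptive bases and nonlinear decoding (Theorem 2).
- On directed graphs, we show that the reuse-free lower bound survives a small constant times $n/\log n$ base embeddings (Theorem 3).
- We extend both lower bounds to bases selected from sufficiently many features. We also find the optimal running time of schemes that scan their bases, as Feature-Reuse does (Theorem 4).

**Table 1.** Optimal probes per feature with $k$ bases, for small $\lambda$ and $n\ge\lambda^{-2}$. Here $k_1=\lambda^{-2/(5-2r)}$. Entries and thresholds omit factors polylogarithmic in $n$.

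| Graph | No reuse | $k\le k_1$ | From $k_1$ to the last column | Bases for zero probes |
|---|---|---|---|---|
| Undirected, $r\le\frac12$ | $\lambda^{-1}$ | $\lambda^{-1}k^{r-1/2}$ | $\lambda^{-2}k^{2r-3}$ | $\lambda^{-1/(2-r)}$ |
| Undirected, $r\ge\frac12$ | $\lambda^{-2/(3-2r)}$ | $(\lambda^2k^{2r-1})^{-1/(3-2r)}$ | $\lambda^{-2}k^{2r-3}$ | $\lambda^{-1/(2-r)}$ |
| Directed, any $r$ | $\lambda^{-2}$ | $\lambda^{-2}$ | $\lambda^{-2}$ | $n$ |

**Paper Organization.** Section 2 defines the model and reviews earlier work. Section 3 gives the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries and Related Works

**Notations.** Graphs have $n$ nodes, a self-loop at every node and no parallel edges. They have at most $m$ edges, counted as ordered pairs, where $2n\le m\le n^2$. Let $A(v,u)=1$ if $(u,v)$ is an edge, and let $D$ be the diagonal matrix of out-degrees $d(v)$.

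Fix $\alpha\in(0,1)$ and put $\bar\alpha=1-\alpha$. Constants depend only on $\alpha$, and $n$ is sufficiently large. Let $r\in[0,1]$ and $n^{-3}\le\lambda\le1$. Logarithms and the entropy $\mathsf H$ are binary.

A *feature* is a probability vector $x$ on the nodes. Define
$$\Pi=\alpha(I-\bar\alpha AD^{-1})^{-1},\qquad \pi=\Pi x,\qquad z=D^{-1}\pi,\qquad p=D^rz .$$
Equivalently,
$$(D-\bar\alpha A)z=\alpha x. \tag{1}$$

Here $x$ is the normalized initial residue of Feature-Push, and $p$ is the embedding it estimates. Error $\lambda$ on $p(t)$ means error
$$\lambda_\Delta:=\lambda\Delta^{1-r}$$
on $\pi(t)$, where $\Delta=d(t)$. The guarantee in [1, Definition 1] is stated for $\pi$, which is our case $r=1$. That definition also has a threshold $\delta$. The bound in [1] does not depend on $\delta$, so we require accuracy at every node.

**Definition 1 (Reuse Scheme).** A scheme with $n_B$ bases knows all degrees and has two phases.

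1. It chooses base vectors $b_1,\dots,b_{n_B}$ with integer entries in $[-n^{10},n^{10}]$, possibly randomly and adaptively. For each it receives $\Pi b_i$, rounded to multiples of $n^{-10}$. The bases and these results form the *cache*.
2. It receives a feature $x$ and makes *probes*, each returning a specified position of an in- or out-adjacency list. It outputs $\hat p$ with $\Pr[|\hat p(t)-p(t)|>\lambda]\le1/n$ for every $t$.

The scheme must work for every graph in the class considered, every ordering of the lists and every feature. Its *cost* is the worst-case expected number of probes.

An entry of a base or of its embedding fits in $L=\lceil22\log n\rceil$ bits. Section 4.5 treats bases selected after seeing the feature matrix.

For $1\le k\le n$, our bounds are expressed by
$$T_k=\max_{k\le\Delta\le n}\ \min\Big\{m,\ n\Delta,\ \frac{\sqrt\Delta}{\lambda_\Delta},\ \frac1{k\lambda_\Delta^2}\Big\},\qquad k^*=\min\{\sqrt m,\ \lambda^{-1/(2-r)}\}, \tag{2}$$
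where $\Delta$ ranges over the reals.

**Lemma 1.** Let $1\le k\le k'\le n$.

(a) $T_{k'}\ge(k/k')^3T_k$.

(b) If $k\le k^*$, then $T_k\ge k^*$.

(c) $T_1\le\max\{nk,T_k\}$ and $T_1\le nk^*$.

*Proof.* (a) Replace a maximizer $\Delta$ for $T_k$ by $\max\{\Delta,k'\}$. No term shrinks by more than a factor $(k'/k)^3$.

(b) Take $\Delta=k$ and use $1/\lambda\ge(k^*)^{2-r}$. The last two terms are at least $k^*(k^*/k)^{1-r}$ and $k^*(k^*/k)^{3-2r}$. The first two are at least $\sqrt m$.

(c) Let $\Delta$ attain $T_1$, and put $a=\sqrt\Delta/\lambda_\Delta$. If $\Delta<k$ or $a\le nk$, then $T_1\le nk$. Otherwise $1/(k\lambda_\Delta^2)=a^2/(k\Delta)\ge a$, so $T_k\ge T_1$.

Next, $T_1\le m\le n\sqrt m$. Put $\kappa=\lambda^{-1/(2-r)}$. If $\Delta\le\kappa$, then $T_1\le n\kappa$. Otherwise $T_1\le a=\kappa^{2-r}\Delta^{r-1/2}\le\kappa\sqrt\Delta\le n\kappa$. ∎

**PPR without Preprocessing.** Forward push is due to Andersen, Chung and Lang [2], and was combined with random walks in [3, 4]. Wei, Wen and Yang [5] obtain $\tilde O(\sqrt{d_{\max}}/\lambda)$ on undirected graphs for $r=1$, and an instance-dependent bound for $r=0$. Jiang, Liu, Luo and Xiao [6] prove $\Omega(\min\{m,\lambda^{-2}\})$ for single-source queries on directed graphs. Theorem 3 shows that, for feature queries, this bound survives a nearly linear number of bases. Tight bounds for the push guarantee and for relative error appear in [7, 8].

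**PPR with Preprocessing.** Combining cached basis vectors goes back at least to Jeh and Widom [9]. Fogaras et al. [10] and Sarlós et al. [11] bound the size of databases that answer queries without the graph. The upper bounds of [11] use Count-Min sketches [13], and our zero-probe threshold $1/\lambda$ for $r=1$ corresponds to their result. Our correction step is a variant of CountSketch [12].

**Other Methods.** Lower bounds for an input stored together with redundant bits appear in [14, 15]. As [15] explains, arguments that answer a fixed batch of queries cannot push the product of redundancy and probes beyond input size times answer length. We need larger products, and obtain them by exploiting the arbitrary order of adjacency lists. We do not improve the bounds in the matrix-entry model of those papers.

Our proof adapts cell sampling [16] and the covariance approach of Vidick [18] to the Gap-Hamming bound of Chakrabarti and Regev [17]. The hard graphs are 2-lifts [20].

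## 3 Random-Reuse Framework

### 3.1 Overview

Graphs in this section are undirected. Then $\Pi D=\alpha D(D-\bar\alpha A)^{-1}D$ is symmetric. Hence, for every node set $S$,
$$\sum_{u\in S}\pi(u)=\big\langle D^{-1}\Pi(D\mathbf 1_S),\,x\big\rangle. \tag{3}$$
The embedding of the base $D\mathbf 1_S$ therefore tells us how much mass *any* feature sends to $S$. No similarity between the feature and the base is needed.

We use (3) to correct estimates at high-degree nodes. Low-degree nodes have a smaller error tolerance, and we recover their values from (1).

**Algorithm 1: Random-Reuse** (integer $1\le k\le k^*$)

Let $T=T_k$, $N=\lceil16T\rceil$ and $K=\max\{k,T/n\}$.

*Bases.*

1. Draw $\Theta(\log n)$ independent partitions, each assigning every node independently to one of $k$ parts uniformly. Use $D\mathbf 1_S$ as a base for each part $S$.
2. Use $O(k\log n)$ uniform vectors from $\{0,1\}^n$ as further bases. Recover the lists of all nodes of degree at most $k$ (Lemma 4).

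*For each feature.*

3. If $T=m$, read the graph and use power iteration. Otherwise continue.
4. For each partition, compute a fresh estimate $\hat\pi$ (Lemma 2) and its correction $\tilde\pi$ (Lemma 3).
5. For each $t$ with $\Delta=d(t)>K$, take the median of the values $\hat\pi(t)$ if $\sqrt\Delta/\lambda_\Delta\le T$, and of the values $\tilde\pi(t)$ otherwise.
6. Read any missing lists of nodes of degree at most $K$. Solve (1) at these nodes, holding the other estimates fixed.

### 3.2 Push and Walk

**Lemma 2.** With $O(N)$ expected probes, one can compute $\hat\pi$ whose error $e=\hat\pi-\pi$ satisfies
$$\sum_te(t)=0,\qquad \mathbb E\|e\|_2^2\le\frac1N,\qquad \mathbb E\,e(t)^2\le\frac{d(t)}{N^2}.$$

*Proof.* Start with residue $\rho=x$ and reserve zero. While some $v$ has $\rho(v)>d(v)/N$, remove its residue, add an $\alpha$ fraction to its reserve, and spread the rest evenly over its neighbors. The reserve plus $\Pi\rho$ always equals $\pi$. A push costs $d(v)$ and retires at least $\alpha d(v)/N$ mass, so all pushes cost at most $N/\alpha$.

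At the end, $\Pi\rho\le\Pi D\mathbf 1/N=D\mathbf 1/N$. If $\rho\ne0$, run $N$ independent walks from the distribution $\rho/\|\rho\|_1$, each stopping with probability $\alpha$ before every step. Add $\|\rho\|_1/N$ to the reserve at each endpoint. The result is unbiased and has total mass one. Its variance at $t$ is at most $(\Pi\rho)(t)/N$, which gives both bounds. ∎

### 3.3 Reusing Random Bases

**Lemma 3.** Let $S$ be the part containing $t$ in an independent random partition into $k$ parts. Put
$$\tilde\pi(t)=\hat\pi(t)-\sum_{u\in S}\hat\pi(u)+\sum_{u\in S}\pi(u).$$
Then $\mathbb E(\tilde\pi(t)-\pi(t))^2\le1/(kN)$.

*Proof.* The error is $-\sum_{u\ne t}e(u)\mathbf 1[u\in S]$, and the indicators are independent with mean $1/k$. Since $\sum_{u\ne t}e(u)=-e(t)$, its second moment given $e$ is
$$\frac1k\Big(1-\frac1k\Big)\sum_{u\ne t}e(u)^2+\frac{e(t)^2}{k^2}\le\frac{\|e\|_2^2}k .$$
Now apply Lemma 2. ∎

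By (3), the cache supplies the last sum in $\tilde\pi(t)$ to within $n^{-10}$.

**Lemma 4.** With probability $1-n^{-2}$, the cached embeddings of $O(k\log n)$ uniform vectors in $\{0,1\}^n$ determine the neighbors of all nodes of degree at most $k$. If $k\ge\sqrt m$, they determine the graph.

*Proof.* For a base $b$, put $z_b=D^{-1}\Pi b$. Let $y\ne0$ be the difference of the indicators of two sets of size at most $k$. By symmetry, $\langle y,z_b\rangle=\langle y',b\rangle$ with $y'=D^{-1}\Pi y$.

Since $\alpha y=(D-\bar\alpha A)y'$, some coordinate of $y'$ has magnitude at least $\alpha/(2n)$. Flipping that coordinate of $b$ shows that $|\langle y,z_b\rangle|\ge\alpha/(4n)$ with probability at least $1/2$. There are at most $(n+1)^{2k}$ vectors $y$. So, with the stated probability, every two such sets have sums that differ by at least $\alpha/(4n)$ for some $z_b$.

By (1), the sum of $z_b$ over the neighbors of $t$ is $(d(t)z_b(t)-\alpha b(t))/\bar\alpha$. The cache gives this value, and the sum over any candidate set, to within $O(n^{-9})$. This identifies the neighbors when $d(t)\le k$.

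If $k\ge\sqrt m$, fewer than $k$ nodes have degree above $k$. For each of them, subtract the contribution of its known low-degree neighbors and identify the rest in the same way. ∎

This decoding is an exhaustive search, performed once. An implementation with access to the graph would simply copy these lists.

### 3.4 Complexity Analysis

**Theorem 1.** On undirected graphs, the following hold with bases that depend only on the degrees and on random coins.

(a) For each integer $1\le k\le k^*$, there is a scheme with $O(k\log n)$ bases and cost $O(T_k\log n)$. For $k=1$ it needs no bases and runs in expected time $\tilde O(n+T_1)$.

(b) With probability $1-1/n$, a cache of $O(k^*\log n)$ bases determines the embeddings of all features simultaneously to error $\lambda$, with no probes.

*Proof.* (a) We may assume $T<m$. Step 4 costs $O(T\log n)$ probes. Step 6 costs at most $T$, since it reads only lists of length at most $T/n$.

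Let $\Delta=d(t)>K$. Then $\Delta\ge k$, and the first two terms in (2) exceed $T$. Hence $\sqrt\Delta/\lambda_\Delta\le T$ or $1/(k\lambda_\Delta^2)\le T$. By Lemma 2 or Lemma 3, respectively, the estimator selected in Step 5 has mean squared error at most $\lambda_\Delta^2/16$.

That estimator errs by more than $\lambda_\Delta/2$ with probability at most $1/4$. Including rounding, the median is therefore within $\lambda_\Delta$ with probability $1-n^{-4}$. This gives $z(t)$ to within $\lambda\Delta^{-r}\le\lambda K^{-r}$.

At the remaining nodes, start from zero and iterate
$$\hat z(t)\leftarrow\frac{\alpha x(t)}{d(t)}+\frac{\bar\alpha}{d(t)}\sum_{u\sim t}\hat z(u).$$
By (1), each new error is at most $\bar\alpha$ times the largest previous error. After $O(\log n)$ rounds these errors are at most $\lambda K^{-r}\le\lambda d(t)^{-r}$, as required. A union bound gives total failure probability at most $1/n$.

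If $k=1$, the correction vanishes and nodes of degree one have only their self-loop. No bases are then needed, and the time bound follows from $nK\le n+T$.

(b) Put $k=\lceil k^*\rceil$. If $k\ge\sqrt m$, use Lemma 4. Otherwise $1/k\le\lambda_\Delta$ for all $\Delta\ge k$.

In that case use partitions into $8k$ parts, and estimate $\pi(t)$ by the mass of the part containing $t$. The error is nonnegative with mean at most $1/(8k)$. It therefore exceeds $1/(2k)$ with probability at most $1/4$. Take medians at nodes of degree above $k$, and use Lemma 4 and the iteration at the others.

With probability $1-1/n$, this succeeds for all $n$ unit vectors $x$. Every feature is a convex combination of them. ∎

## 4 Lower Bounds

Fix $q=2^{-14}$ and $\varepsilon=2^{-20}$.

### 4.1 Hard Instances

Let $w\le h\le\nu$ and $s\le\nu$ be powers of two, and put $\ell=\min\{s,h\}$. Draw $Y\in\{\pm1\}^{\nu\times w}$ uniformly. Cut its rows into *blocks* of $h$ consecutive rows, and separately into *groups* of $s$ consecutive rows.

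**Graph.** Create nodes $u_i^\pm$ for every row $i$, and nodes $v_{B,j}^\pm$ for every block $B$ and $j\in[w]$. For $i\in B$ and $\sigma=\pm$, join $u_i^\sigma$ to $v_{B,j}^{\sigma Y_{ij}}$. Add isolated nodes to reach $n$, and add all self-loops. No degree depends on $Y$.

A *line* is a row of $Y$ or a column of a block. Every cell lies in two lines, and every line has length at least $w$. Each line is displayed by the lists of its two nodes. We order the cells in these lists independently and uniformly at random, and place any other entries last.

**Feature.** Choose a uniform group $g$ and uniform signs $\xi\in\{\pm1\}^s$, indexed by its rows. Let $x$ be uniform on $\{u_i^{\xi_i}:i\in g\}$.

Write $Y_g$ for the rows in $g$. For each block $B$ meeting $g$ and each $j\in[w]$, define a *segment*
$$U=(Y_{ij})_{i\in g\cap B},\qquad V=(\xi_i)_{i\in g\cap B}.$$
Both vectors have length $\ell$, and the vectors $U$ partition $Y_g$.

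Call an algorithm *limited* if it makes at most $q^3sw$ probes and its cache is a $q\nu w$-bit function of $Y$ and its coins.

### 4.2 Decoupling the Graph from the Feature

The probed positions may reveal all of $\xi$, so we cannot simply condition on the transcript. Instead we reveal more of $Y$, in a way that hides which parts were read.

**Lemma 5.** A limited algorithm can be simulated, preserving the joint law of $Y$, $x$ and the output, so that some random variable $\mathcal W$ has the following properties.

(a) The output is a function of $(\mathcal W,\xi)$.

(b) Given $\mathcal W$, the array $Y$ is independent of $\xi$. It is uniform among the arrays with a fixed cache value and fixed values in certain cells.

(c) $\mathsf H(\xi\mid\mathcal W)\ge(1-q)s$ and $\mathsf H(Y_g\mid\mathcal W)\ge(1-8q)sw$.

*Proof.* The cache does not depend on the list orders. So, given $Y$, $x$ and the coins, any new position of a list holds a uniformly random unseen cell of that list. We may therefore assume that lists are read from the front. Let $\omega$ consist of the coins and the list orders.

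*Construction.* The *baseline* of a list with $a$ cells is its first $\lfloor qa\rfloor$ cells. Call a line *heavy* if one of its lists is read beyond the baseline, and let $\mathcal H$ be the set of heavy lines. A heavy line of length $a$ receives more than $qa$ probes. Hence the heavy lines have total length at most $q^2sw$, and $|\mathcal H|\le q^2s$.

Let $R_0$ contain each line independently with probability $q$, and let $P_0$ be its law. Put $R=R_0\cup\mathcal H$. Let $\mathcal W$ consist of $\omega$, $g$, the cache, all baseline values, the set $R$ and the contents of its lines. It includes every cell that is read, which proves (a).

*Independence.* For every set $Q$ of lines,
$$\Pr[R=Q\mid\omega,g,Y,\xi]=\mathbf 1[\mathcal H\subseteq Q]\;q^{-|\mathcal H|}P_0(Q). \tag{4}$$
The right side can be evaluated from $\xi$ and the corresponding value of $\mathcal W$. To do so, simulate the algorithm until it halts or passes the baseline of a line outside $Q$. The joint law is thus a function of $(\mathcal W,\xi)$ times the indicator that $Y$ agrees with the cache and the revealed cells. This proves (b).

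*Entropy of the signs.* The variable $\mathcal W$ is a function of $(\omega,g,Y,R)$, and $\xi$ is independent of $(\omega,g,Y)$. Mutual information is at most the expected divergence from any fixed law. Comparing (4) with $P_0$ gives
$$I(\xi;\mathcal W)\le I(\xi;R\mid\omega,g,Y)\le\mathbb E|\mathcal H|\log(1/q)\le qs .$$

*Entropy of the group.* Let $\mathcal W_0$ consist of $\omega$, the cache, the baseline values, $R_0$ and the contents of its lines. The baselines contain at most $4q\nu w$ cells, and $R_0$ covers at most $2q\nu w$ cells in expectation. Hence $\mathsf H(Y\mid\mathcal W_0)\ge(1-7q)\nu w$.

The pair $(g,\xi)$ is independent of $(Y,\mathcal W_0)$. Subadditivity over the groups gives
$$\mathsf H(Y_g\mid\mathcal W_0,g,\xi)\ge(1-7q)sw .$$
List the contents of the heavy lines in the order in which they become heavy, and pad this string to $\lfloor q^2sw\rfloor$ bits. Together with $(\mathcal W_0,g,\xi)$, the string determines the run and hence $\mathcal W$. Conditioning on it loses at most $q^2sw$ bits, which proves (c). ∎

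We use Marton's inequality [19] in the following form. If $U\in\{\pm1\}^\ell$ has entropy $\ell-a$, it can be coupled with a uniform $U'$ at expected Hamming distance at most $\sqrt{\ell a}$.

**Lemma 6.** If $U,V\in\{\pm1\}^\ell$ are independent with entropies $\ell-a$ and $\ell-a'$, then
$$\mathbb E\big[V^\top\mathrm{Cov}(U)V\big]\ge\ell/16-\sqrt{\ell a}-\sqrt{\ell a'} .$$

*Proof.* Couple $U$ and $U'$ as above, so that $\mathbb E\|U-U'\|_2^2\le4\sqrt{\ell a}$. Let $y$ be a unit eigenvector of $\mathrm{Cov}(U)$ with eigenvalue below $1/4$. The standard deviation of $\langle y,U\rangle$ is below $1/2$, while that of $\langle y,U'\rangle$ is one. Thus $\mathbb E\langle y,U-U'\rangle^2\ge1/4$.

An orthonormal eigenbasis therefore contains at most $16\sqrt{\ell a}$ such vectors. So $\mathrm{Cov}(U)\succeq P/4$ for an orthogonal projection $P$ of corank at most $16\sqrt{\ell a}$. Likewise $\mathbb E[VV^\top]\succeq\mathrm{Cov}(V)\succeq P'/4$, with corank at most $16\sqrt{\ell a'}$.

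The expectation in the lemma is at least $\mathrm{tr}(PP')/16$. Finally, $\mathrm{tr}(PP')$ is at least $\ell$ minus the two coranks. ∎

Call a cache *separable* if, for fixed coins, the set of arrays giving any one cache value is a product over the $w$ columns.

**Lemma 7.** Consider a limited algorithm.

(a) For a uniformly random segment, its estimate of $\langle U,V\rangle$ errs by more than $\varepsilon\sqrt\ell$ with probability greater than $\varepsilon$.

(b) If $h=\nu$ and the cache is separable, its estimate of $\sum_{i\in g}\sum_j\xi_iY_{ij}$ errs by more than $\varepsilon\sqrt{sw}$ with probability greater than $\varepsilon$.

*Proof.* By Lemma 5(c) and subadditivity, the averages over segments of $\ell-\mathsf H(U\mid\mathcal W)$ and $\ell-\mathsf H(V\mid\mathcal W)$ are at most $8q\ell$ and $q\ell$. By Lemma 5(b), Lemma 6 and Jensen's inequality, a random segment satisfies
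$$\mathbb E\,\mathrm{Var}(\langle U,V\rangle\mid\mathcal W,\xi)\ge\ell\Big(\frac1{16}-\sqrt{8q}-\sqrt q\Big)\ge\frac\ell{32}.$$
In case (b), we have $\ell=s$ and the columns are independent given $(\mathcal W,\xi)$. The $w$ variances therefore add.

In either case the target $Z$ is a sum of $M$ independent uniform signs, where $M=\ell$ or $M=sw$. By Lemma 5(a), every estimate computed from the output has mean squared error at least $M/32$.

Suppose that $\Pr[|\hat Z-Z|>\varepsilon\sqrt M]\le\varepsilon$. Let $[\cdot]$ denote clipping to $[-32\sqrt M,32\sqrt M]$. Then
$$\mathbb E([\hat Z]-[Z])^2\le(\varepsilon^2+2^{12}\varepsilon)M,\qquad \mathbb E([Z]-Z)^2\le\frac{\mathbb EZ^4}{2^{10}M}\le\frac{3M}{2^{10}} .$$
Twice the sum of these bounds is below $M/64$. So $[\hat Z]$ has mean squared error below $M/64$, a contradiction. ∎

### 4.3 Undirected Graphs

Put $C_1=32/(\alpha^2\varepsilon^3)$ and $c_1=\varepsilon\alpha\bar\alpha/16$.

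**Lemma 8.** Suppose the hard graph fits within $n$ nodes and $m$ edges, $w\ge C_1$, and
$$\lambda h^{1-r}sw\le c_1\sqrt\ell. \tag{5}$$
Then a scheme whose cache is a $q\nu w$-bit function of $Y$ and its coins has cost at least $\varepsilon q^3sw/4$.

*Proof.* Fix a block $B$ meeting $g$. Let $Y_B$ be its array, and let $\xi_B\in\{0,\pm1\}^h$ hold the signs on its rows, with zeros outside $g$. Put $f_i=z(u_i^+)-z(u_i^-)$ and $y_j=z(v_{B,j}^+)-z(v_{B,j}^-)$. Equation (1) gives
$$(w+\alpha)f-\bar\alpha Y_By=\frac\alpha s\,\xi_B,\qquad (h+\alpha)y=\bar\alpha Y_B^\top f .$$
Set $\Lambda=(w+\alpha)(h+\alpha)$ and $E=\bar\alpha^2Y_B^\top Y_B/\Lambda$. Eliminating $f$ yields
$$\frac{s\Lambda}{\alpha\bar\alpha}\,y=Y_B^\top\xi_B+(I-E)^{-1}E\,Y_B^\top\xi_B. \tag{6}$$
The entries of $Y_B^\top\xi_B$ are the inner products $\langle U,V\rangle$ of the segments in $B$.

We bound the last term of (6). Always $\|E\|\le1-\alpha$. For fixed $Y$, we have $\mathbb E_\xi\|Y_B^\top\xi_B\|_2^2=\ell w$. Since $w\le h$,
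$$\mathbb E\|E\|^2\le\frac{\mathbb E\|Y_B^\top Y_B\|_F^2}{(hw)^2}=\frac{wh^2+w(w-1)h}{(hw)^2}\le\frac2w .$$
The last term therefore has expected squared norm at most $2\ell/\alpha^2$. A random coordinate of it exceeds $\varepsilon\sqrt\ell/2$ in magnitude with probability at most $8/(\alpha^2\varepsilon^2w)\le\varepsilon/4$.

With probability $1-2/n$, the outputs at $v_{B,j}^\pm$ give $y_j$ to within $2\lambda(h+1)^{-r}$. They then give the corresponding entry on the left of (6) to within $8\lambda h^{1-r}sw/(\alpha\bar\alpha)$. By (5), this is at most $\varepsilon\sqrt\ell/2$.

Suppose the cost is below $\varepsilon q^3sw/4$. Stop the scheme before it exceeds $q^3sw$ probes, which affects it with probability at most $\varepsilon/4$. We obtain a limited algorithm that estimates a random segment to within $\varepsilon\sqrt\ell$, with failure probability at most $3\varepsilon/4$. This contradicts Lemma 7(a). ∎

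**Theorem 2.** There is a constant $c>0$ with the following property. If $k=(n_B+1)L\le ck^*$, then every reuse scheme with $n_B$ bases for undirected graphs has cost at least $cT_k$.

*Proof.* Let $\Delta$ attain $T=T_k$, and let $\Delta'$ be the largest power of two at most $\Delta$. Choose a small constant $\theta$, and then a much smaller $c$. Define:

- $w$ as the least power of two at least $\max\{C_1k,\theta T/n\}$;
- $s$ as the largest power of two at most $\theta^2T/w$;
- $h=\max\{w,\min\{s,\Delta'\}\}$ and $\nu=\max\{s,w\}$.

By Lemma 1(b), $T/k\ge1/c$. Hence $\theta^2T/w\ge\min\{\theta^2/(2C_1c),\theta n/2\}\ge1$, so $s\ge1$ and $sw\ge\theta^2T/2$.

*Size.* We have $s\le\theta n$. Since $k\le c\sqrt m$ and $T/n\le\sqrt m$, also $w\le2\theta\sqrt m$. There are at most $4\nu\le8\theta n$ non-isolated nodes, and $4\nu w+n\le16\theta^2m+n\le m$ edges.

*Cache.* At an isolated node, $(\Pi b)(t)=b(t)$. Given the coins, the whole first phase is thus determined by the returned entries at non-isolated nodes. These occupy at most $4\nu n_BL\le4\nu w/C_1\le q\nu w$ bits.

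*Precision.* Since $k\le\Delta$ and $T\le n\Delta$,
$$w\le2C_1\max\{k,T/n\}\le2C_1\Delta .$$
Thus $h\le2C_1\Delta$ and $\lambda h^{1-r}\le2C_1\lambda_\Delta$.

If $s\ge\Delta'$, then $\ell\ge\Delta/2$, and
$$\lambda h^{1-r}sw\le2C_1\theta^2\lambda_\Delta T\le2C_1\theta^2\sqrt\Delta\le3C_1\theta^2\sqrt\ell .$$
If $s<\Delta'$, then $\ell=s$. By (2), $\lambda_\Delta^2Tk\le1$ and $\lambda_\Delta^2T^2/n\le\Delta/n\le1$. Therefore
$$\frac{(\lambda h^{1-r}sw)^2}\ell\le4C_1^2\theta^2\lambda_\Delta^2Tw\le8C_1^3\theta^2 .$$
In both cases (5) holds for small $\theta$, and Lemma 8 applies. ∎

By Lemma 1(a) and Theorem 1, the optimal cost is $\tilde\Theta(T_{n_B+1})$ throughout the range of Theorem 2. Beyond that range, a further polylogarithmic factor in the number of bases makes the cost zero.

For Table 1, the assumption $n\ge\lambda^{-2}$ makes the first two terms of (2) inactive. The other two cross at $\Delta_0=(k\lambda)^{-2/(3-2r)}$, and $\Delta_0\ge k$ exactly when $k\le k_1$. The maximum is attained at $\Delta=k$ for $r\le1/2$, and at $\max\{k,\Delta_0\}$ for $r\ge1/2$.

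### 4.4 Directed Graphs

Identity (3) fails on directed graphs, and a few bases no longer help.

**Theorem 3.** There is a constant $c>0$ such that, for every $r$, every $\lambda\le c$ and every $n_B\le cn/L$, each reuse scheme for directed graphs has cost at least $c\min\{m,\lambda^{-2}\}$. This holds even if the base embeddings are returned without rounding.

*Proof.* Put $T=\min\{m,\lambda^{-2}\}$. Choose a small constant $\theta$, and then a much smaller $c$. Let $\nu=h$ be the largest power of two at most $n/8$. Let $w$ be the least power of two at least $\max\{1,\theta T/\nu\}$, and let $s$ be the largest power of two at most $\theta T/w$. Then $1\le s,w\le\nu$ and $\theta T/2\le sw\le\theta T$.

There is one block. Direct its edges from the $u$-nodes to the $v$-nodes. Add two nodes $t^\pm$, with self-loops, and all edges $v_j^\sigma\to t^\sigma$. The new list entries do not depend on $Y$. There are at most $4\nu+2\le n$ non-isolated nodes and at most $4\nu w+n\le\max\{n/2,8\theta m\}+n\le m$ edges.

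For any vector $b$, equation (1) for $z=D^{-1}\Pi b$ reads
$$(w+\alpha)z(u)=\alpha b(u),\qquad (1+\alpha)z(v)=\alpha b(v)+\bar\alpha\sum_{u\to v}z(u),$$
$$\alpha z(t^\sigma)=\alpha b(t^\sigma)+\bar\alpha\sum_jz(v_j^\sigma),$$
where the first sum ranges over $u$-nodes. Consequently, $\Pi b$ is determined by $b$ and the $w$ integers $\sum_ib(u_i^{Y_{ij}})$, $j\in[w]$.

Give the scheme these integers as its cache. They take at most $n_BLw\le q\nu w$ bits. Once the coins and all these integers are fixed, the adaptive bases are fixed too, and each integer constrains only one column. So the cache is separable.

For the random feature, $d(t^\pm)=1$ gives
$$p(t^+)-p(t^-)=\frac{\bar\alpha^2}{(1+\alpha)(w+\alpha)s}\sum_{i\in g}\sum_j\xi_iY_{ij}.$$
With probability $1-2/n$, the scheme thus estimates the double sum to within
$$8\lambda sw/\bar\alpha^2\le8\sqrt{\theta sw}/\bar\alpha^2\le\varepsilon\sqrt{sw}.$$
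If its cost were below $\varepsilon q^3sw/4$, truncation would give a limited algorithm with failure probability at most $3\varepsilon/4$. This contradicts Lemma 7(b). ∎

Without any bases, reading the graph or running plain Monte Carlo costs $O(\min\{m,\lambda^{-2}\log n\})$.

### 4.5 Consequences for Feature-Reuse

Feature-Reuse selects its bases after seeing the feature matrix. This does not avoid the lower bounds.

**Lemma 9.** Let a scheme choose its bases from the degrees, its coins and a feature matrix $X$ with $F$ columns. Let it then process each column using only that column, the cache, the coins and probes. For a large constant $C$, Theorems 2 and 3 hold in the worst case over $X$ in either of these settings:

(a) The bases are a subset of the columns, $F\ge Cn_B$, and the cost is averaged over the other columns.

(b) The bases are arbitrary, $F\ge Cnn_BL$, and the cost is averaged over all columns.

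*Proof.* Draw the columns independently from the hard feature distribution, which is uniform on a finite set. Condition on the coins. Let $\tau$ describe the bases, including their column indices in case (a). Let $x_f$ be a random column among those being averaged.

In case (a), $\tau$ consists of $n_B$ columns and one of $\binom F{n_B}$ index sets. In case (b), it has at most $nn_BL$ bits. By subadditivity of entropy, the expected divergence from uniform of $x_f$ given $(\tau,f)$ is at most
$$\frac{\log\binom F{n_B}}{F-n_B}\qquad\text{or}\qquad\frac{nn_BL}F,$$
respectively. Both tend to zero as $C$ grows.

The array $Y$ is independent of $X$ and $\tau$. By Pinsker's inequality, replacing $x_f$ with a fresh feature changes the joint law by at most $\varepsilon/4$ in total variation. After this replacement, $(\tau,f)$ acts as additional coins. The failure probability $3\varepsilon/4$ in the preceding proofs becomes at most $\varepsilon$, which still contradicts Lemma 7. ∎

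Call a scheme *scanning* if, for every feature, it spends $\Omega(n)$ time on that feature and on each base. Feature-Reuse on dense vectors has this property, because it compares the feature with every base.

**Theorem 4.** Among scanning reuse schemes, with the first phase free of charge, the optimal worst-case expected time per feature is $\tilde\Theta(n+\min\{m,\Psi\})$, where
$$\Psi=\begin{cases}(n^{1/2-r}/\lambda)^{2/(3-2r)}&\text{on undirected graphs with }r\le1/2,\\ n^{r-1/2}/\lambda&\text{on undirected graphs with }r\ge1/2,\\ \lambda^{-2}&\text{on directed graphs.}\end{cases}$$
It is attained with no bases.

*Proof.* Consider undirected graphs and put $k=(n_B+1)L$. Scanning takes $\Omega(nk/L)$ time. If $k\le ck^*$, probing takes a further $\Omega(T_k)$ by Theorem 2. Whether or not $k\le ck^*$, Lemma 1(c) gives total time $\tilde\Omega(n+T_1)$. Theorem 1(a) attains this without bases.

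It remains to evaluate $n+T_1$. For $k=1$, if the third term of (2) is $a\ge n$, then the fourth is $a^2/\Delta\ge a$. Hence
$$n+T_1=\Theta\Big(n+\max_{1\le\Delta\le n}\min\{m,\ n\Delta,\ \Delta^{r-1/2}/\lambda\}\Big).$$
For $r\ge1/2$, the maximum is at $\Delta=n$. For $r\le1/2$, it is at $\Delta=(n\lambda)^{-2/(3-2r)}$, clipped to $[1,n]$. This gives the stated values.

On directed graphs, the case $\lambda>c$ is trivial. Otherwise either Theorem 3 applies, or scanning takes $\Omega(n^2/L)=\tilde\Omega(m)$ time. Power iteration and Monte Carlo give the upper bound. ∎

## 5 Conclusion

We have determined, up to polylogarithmic factors, how many probes cached base features can save when features are propagated separately. On undirected graphs, random bases are optimal and can save polynomially many probes. On directed graphs, almost $n$ bases are needed before the cost improves.

For undirected graphs and dense vectors, the term $\sqrt m/\lambda$ in SCARA's running time can be replaced by $\sqrt n/\lambda$ when $r=1$, as also follows from [5]. It can be replaced by $1/\lambda$ when $r=1/2$ and the error is measured on the embedding. Apart from the trivial cap of $m$, scanning schemes can go no further.

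These are worst-case statements, and they are consistent with the speed-ups that SCARA measures on real features. The lower bounds do not cover sorted lists, adjacency-pair queries, or batch algorithms that share probes among non-base features.
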